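# Intrinsic filtering on Lie groups without confinement, with applications to pose estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrau and Bonnabel proved that the error of a fixed-gain invariant filter on a Lie group converges in distribution if it is confined to a compact set, the noise is diffusive, and the noiseless filter converges almost globally. They conjectured convergence in distribution for the Invariant Extended Kalman Filter (IEKF). We replace confinement by tightness, which is necessary, weaken the other assumptions, and allow convergent gains of Kalman type. For nondegenerate Brownian and Gaussian noises this proves the conjecture on compact groups. We then study pose estimation from landmarks with isotropic Gaussian measurement noise, where confinement fails. On $SE(2)$, for generic gains, no left input and mild conditions on the process noise, the sign of an explicit integral decides convergence whenever it is nonzero. We also find the exact moment threshold of the limit law and, for fixed gains, the exact polynomial order of convergence. In this setting the IEKF converges whenever its tuning couples heading and position, but its limit law can have infinite variance. On $SE(3)$ the conjecture is false: an exactly tuned IEKF can diverge exponentially, almost surely, at arbitrarily small noise levels.

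## 1. Introduction

A recursive filter is started from a prior that may be badly wrong, and is then driven by noise forever. One would like its error to settle to a law that does not depend on the prior. The Kalman filter has this property for time-invariant linear systems under standard assumptions. For the extended Kalman filter, the classical stochastic guarantees require small noises and a small initial error [13].

On Lie groups more can be said, because invariant observers have an error equation that does not involve the trajectory [6, 10]. Barrau and Bonnabel [3, Theorem 3] used this to prove that the error of a fixed-gain invariant filter converges in total variation. Besides conditions on the noises, they assume that the error stays in a compact set and that the noiseless filter converges from almost every point of that set. The first assumption excludes Gaussian noise on the groups of rigid motions. The restriction to fixed gains excludes the IEKF, whose convergence in distribution is conjectured in the conclusion of [3].

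The Harris chain approach of [3] is discussed for group affine systems in [5]. The stability theorem for the IEKF in [4] covers noncompact groups, but is local and deterministic. Semi-global mean-square bounds are known for specially designed filters on $SE(3)$ [8]. To our knowledge, the long-time law of the IEKF error has not been determined for pose estimation, even in the plane.

The paper is organized as follows. Section 2 describes the model. Section 3 extends the theorem of [3] on a general group and settles the compact case of the conjecture. Its proof combines classical arguments of Doeblin and Dobrushin (see [11]), and it reduces convergence to tightness.

Sections 4 and 5 contain the main contribution, which is to decide tightness when there is no confinement. Section 4 gives a criterion on $SE(2)$ that is sharp outside an equality case, together with moment and rate exponents. It assumes nothing about convergence of the noiseless filter. Section 5 shows that on $SE(3)$ convergence and almost sure divergence both occur, each on an open set of IEKF tunings for suitable left inputs. The three theorems are proved in the Appendix.

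## 2. Problem setting

### 2.1 Considered model and filters

Let $G$ be a connected matrix Lie group with identity $I_d$, a right-invariant Riemannian distance $d$, open balls $\mathcal B(g,\alpha)$ and right Haar measure $\mu_G$. The model and filters of [3], with constant left input $\Upsilon$, are
$$\chi_{n+1}=\Upsilon W_n\chi_n\Omega_n,\qquad Y_n=h(\chi_n,V_n),$$
$$\hat\chi'_{n+1}=\Upsilon\hat\chi_n\Omega_n,\qquad \hat\chi_{n+1}=K_{n+1}(\hat\chi'_{n+1}Y_{n+1})\hat\chi'_{n+1}.$$
The output is equivariant, meaning that $h(\chi g,V)$ has the law of $g^{-1}h(\chi,V)$. The gains are measurable and satisfy $K_n(h(I_d,0))=I_d$. The sequences $(W_n)$ and $(V_n)$ are i.i.d., independent of each other and of the initial error.

The error $\eta_n=\chi_n\hat\chi_n^{-1}$ has the law of the Markov chain
$$\eta'_{n+1}=\Upsilon W_n\eta_n\Upsilon^{-1},\qquad \eta_{n+1}=\eta'_{n+1}K_{n+1}\big(h(\eta'_{n+1},V_{n+1})\big)^{-1}.\tag{1}$$
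We write $\mu_n$ for the law of $\eta_n$ and $T_n$ for the transition kernel with gain $K_n$. The total variation distance is $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

### 2.2 Examples

**Linear gains and the IEKF.** We speak of *linear gains* when $G$ acts affinely on a Euclidean space, $h(\chi,v)=\chi^{-1}(b+v)$, the noise $V_n$ is centered Gaussian with covariance $Q^V>0$, and
$$K_n(y)=\exp\big(L_n(y-b)\big)$$
for matrices $L_n$. Let $H$ be the differential of $\xi\mapsto h(\exp\xi,0)$ at $0$, and let $\mathcal I=H^T(Q^V)^{-1}H$. The IEKF is the choice
$$P_{n+1}=\big[(Ad_\Upsilon P_nAd_\Upsilon^T+Q^w)^{-1}+\mathcal I\big]^{-1},\qquad L_n=P_nH^T(Q^V)^{-1}.\tag{2}$$
As in [3], we always assume for the IEKF that $Q^w>0$ and that $(Ad_\Upsilon,H)$ is observable. For every $P_0\ge0$, the matrices $P_n$ then converge to the unique positive definite fixed point $P$ of (2), which depends continuously on $Q^w$ [2]. Hence $L_n$ has a limit $L$, which is onto if $H$ is injective. We read the conjecture of [3] as asserting that $\mu_n$ converges under these assumptions.

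**Pose estimation from landmarks.** Let $G$ be $SE(2)$ or $SE(3)$, acting on known points $b_1,\dots,b_k$. The observations are $\chi_n^{-1}(b_j+V_n^j)$, with independent $V^j_n\sim\mathcal N(0,\sigma_j^2I)$ and $\sigma_j>0$. The gains are linear.

An element $(\theta,u)$ of the Lie algebra exponentiates to the motion
$$z\mapsto R_\theta z+J(\theta)u,\qquad J(\theta)=\int_0^1R_{t\theta}\,dt,$$
where $R_\theta$ is the rotation with angle, or rotation vector, $\theta$. Define the blocks $\Lambda,M$ of a gain $L$ by
$$L(x,\dots,x)=(\Lambda x,-Mx).$$
Let $x_n$ and $x'_n$ be the translation parts of $\eta_n^{-1}$ and $\eta_n'^{-1}$. They have the same norms as those of $\eta_n$ and $\eta'_n$. The update in (1) reads
$$x_n=R_\theta x_n'+J(\theta)u.\tag{3}$$
Given $\eta_n'$, the vector $(\theta,u)$ is Gaussian with covariance $L_nQ^VL_n^T$ and mean $(\Lambda_nx_n',-M_nx_n')+O(1)$. If $L_n$ is onto, no compact set confines the error.

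For the IEKF, put the origin at the centroid of the landmarks with weights $\sigma_j^{-2}$, and let $w=\sum_j\sigma_j^{-2}$. Then $\mathcal I$ is block diagonal, with translation block $wI$. Since $(x,\dots,x)=H(0,-x)$, we get
$$\Lambda=-wP_{\theta u},\qquad M=wP_{uu}.\tag{4}$$

## 3. Convergence results on a general group

Let $S\subset G$ be a closed set that almost surely contains every $\eta_n$. The choice $S=G$ is always allowed.

**Assumption A (gains).** One of the following holds.

- (A1) The gain is fixed: $K_n\equiv K$.
- (A2) The gains are linear, $L_n\to L$, and either $W_n$ has a density or $L$ is onto.

We write $K$ for the limit gain, $T$ for its kernel, and $q_0$ for the map $\eta_n\mapsto\eta_{n+1}$ given by (1) with gain $K$ and no noise.

**Assumption B (mixing).** One of the following holds.

- (B1) The map $q_0$ is continuous, and there are $\alpha,\epsilon,\epsilon'>0$ such that:
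  1. the law of $W_n$ dominates $\epsilon\mu_G$ on $\mathcal B(I_d,\alpha)$;
  2. for every $g$, the point $gK(h(g,V_n))^{-1}$ lies in $\mathcal B(gK(h(g,0))^{-1},\alpha/2)$ with probability at least $\epsilon'$;
  3. each point of $S$ is at distance less than $\alpha$ from some $\gamma$ with $q_0^k(\gamma)\in\mathcal B(I_d,\alpha/4)$ for some $k\ge1$.
- (B2) $W_n$ has a continuous, everywhere positive density.
- (B3) The gain $K$ is linear, $L$ is onto, and the exponential map of $G$ is onto.

**Theorem 1.** *Under Assumptions A and B, the sequence $(\mu_n)$ converges in total variation if and only if it is tight. Its limit is then the only stationary law of $T$ carried by $S$. If the gain is fixed, $S$ is compact and $T(x,S)=1$ for all $x\in S$, the convergence is exponential, uniformly over initial laws on $S$.*

This contains [3, Theorem 3]. Items 1 and 2 of (B1) are the noise assumptions made there, and continuity of $q_0$ is used tacitly in the proof given there. Almost global convergence on a set that is the closure of its interior implies item 3. For compact $S$, item 3 can be certified by finitely many noiseless trajectories of finite length.

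**Corollary 1.** *Let $G$ be compact. Suppose that $W_n$ has a continuous positive density, as for a Brownian increment with full-rank diffusion matrix, or that $H$ is injective. Then the IEKF error converges in total variation to a law that depends neither on $\mu_0$ nor on $P_0$.*

*Proof.* Tightness is automatic, and the exponential map of a compact connected group is onto. Thus (A2) holds, together with (B2) or (B3). ∎

## 4. Application to pose estimation in the plane

### 4.1 A sharp convergence criterion

Consider the landmark model on $SE(2)$ and identify the plane with $\mathbb C$. Write $\Lambda x=\ell\cdot x$. When $\ell\neq0$, choose a unit vector $e\perp\ell$ and set
$$m=\frac{Me}{e}\in\mathbb C,\qquad F(\theta)=\frac{1-e^{-i\theta}}{i\theta}.$$
Moving the origin to $z_0$ replaces $(\theta,u)$ by $(\theta,u+i\theta z_0)$. It therefore changes neither $\ell$ nor $m$. For $\beta>0$ define
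$$\Psi(\beta)=\lim_{A\to\infty}\int_{-A}^{A}\big(|1-mF(\theta)|^\beta-1\big)\,d\theta .$$
Since $\operatorname{Re}F=\sin\theta/\theta$ and $\operatorname{Im}F$ is odd,
$$\Psi(\beta)=-\beta\pi\operatorname{Re}m+\int_{\mathbb R}\big(|1-mF|^\beta-1+\beta\operatorname{Re}(mF)\big)\,d\theta,\tag{5}$$
and the last integral converges absolutely.

**Assumption C.**

1. $\Upsilon=I_d$. The translation part of $W_n$ has moments of all orders, and $\mathbb E\,W_n^{-1}(z_0)=z_0$ for some point $z_0$.
2. $L_n\to L$, where $L$ is onto, $\ell\ne0$, and $1-mF$ has no real zero.

The point $z_0$ exists automatically unless the rotation part of $W_n$ is almost surely trivial. The conditions on $L$ are generic, and the last one holds whenever $|m|<1$.

**Theorem 2.** *Let Assumption C hold.*

*(i) If $\Psi(1)<0$, then $T$ has a unique stationary law $\pi$, and $\|\mu_n-\pi\|\to0$ for every initial law. There is a unique $p_*>0$ with $\Psi(1+p_*)=0$, and*
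$$\int|x|^p\,d\pi<\infty\ \text{ for }0\le p<p_*,\qquad \int|x|^p\,d\pi=\infty\ \text{ for }p>p_*.$$
*If moreover $L_n\equiv L$ and $\eta_0$ is deterministic, then*
$$\limsup_{n\to\infty}\frac{\log\|\mu_n-\pi\|}{\log n}=-p_*.$$

*(ii) If $\Psi(1)>0$, then $T$ has no stationary law, and there is no initial law for which $\mu_n$ converges, even weakly.*

The idea is as follows. When $|x|=r$ is large, the angular correction $\theta$ is usually of order $r$. Then $J(\theta)$ is of order $1/r$, and the update spins the error without changing its size much. With probability of order $1/r$, however, $x$ is nearly orthogonal to $\ell$, so that $\theta$ is bounded and $r$ is multiplied by about $|1-mF(\theta)|$. The function $\Psi$ adds up these rare steps. The equation for $p_*$ is analogous to Kesten's equation for random linear recursions [15].

### 4.2 Consequences for the IEKF

**Corollary 2.** *Let item 1 of Assumption C hold, with at least two distinct landmarks. Suppose that $Q^w$, written with the origin at their weighted centroid, has a nonzero heading–position block. Then the IEKF error converges in total variation for every $\mu_0$ and $P_0$, and $p_*>1$. If all the $\sigma_j$ are multiplied by a sufficiently small factor, with $Q^w$ fixed, then $p_*<2$, so the limit law has finite mean and infinite variance.*

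*Proof.* The matrix $H$ is injective, so $L$ is onto. By (2), $0<P<\mathcal I^{-1}$ and $Q^w=(P^{-1}-\mathcal I)^{-1}-P$. Hence $P$ is not block diagonal. By (4), $\ell\ne0$ and $M$ is symmetric with $0<M<I$. It follows that
$$|m|^2=|Me|^2<e\cdot Me=\operatorname{Re}m<1.$$
As $\int|F|^2=2\pi$,
$$\Psi(2)=2\pi\big(|m|^2-\operatorname{Re}m\big)<0.$$
The inequality $t-1\le(t^2-1)/2$ gives $\Psi(1)<0$. Theorem 2 applies, and $p_*>1$ by convexity of $\Psi$.

When the common factor tends to zero, (2) gives $P\mathcal I\to I$, so $m\to1$. At $m=1$ we have $\Psi(3)>\frac32\Psi(2)=0$, because $t^3-1>\frac32(t^2-1)$ for $t\geq 0$, $t\ne1$. By (5), $\Psi(3)$ is continuous in $m$. Hence $p_*<2$ for small factors. ∎

**Remark 1.** Scaling $Q^w$ and $Q^V$ together leaves $L$, and hence $p_*$, unchanged. Small noise may make the heavy tail hard to observe, but does not remove it.

**Remark 2.** Case (ii) is compatible with local exponential stability. With $H$ injective, choose $L$ so that
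$$LH(\theta,u)=(\theta/2-u_2,\;Mu),\qquad M=\begin{pmatrix}0&-1/2\\1/2&1\end{pmatrix}.$$
All eigenvalues of the linearized error map $I-LH$ equal $1/2$. Yet $m=i/2$, so
$$\Psi(1)=\int\big(|1-mF|-\operatorname{Re}(1-mF)\big)\,d\theta>0.$$

## 5. Application to pose estimation in space

### 5.1 Convergence and divergence results

In space, $J(\theta)$ does not vanish for large $\theta$. It approaches the projection on the rotation axis, and the part of the correction that survives can enlarge the error. Let $R_\Upsilon$ be the rotation part of $\Upsilon$.

**Theorem 3.** *Consider the landmark model on $SE(3)$. Suppose that the translation part of $W_n$ is integrable, and let $L$ be onto, with blocks $\Lambda,M$.*

*(i) Suppose that $|\Lambda y\cdot(y-My)|<|\Lambda y\cdot y|$ for all $y\ne0$, and that $L_n\to L$. Then, for every initial law, $\mu_n$ converges in total variation to the unique stationary law of $T$.*

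*(ii) Suppose that $\Lambda y=\lambda\,e\times y$ with $\lambda\neq0$ and $|e|=1$, and that $M$ has operator norm less than $1$. Suppose also that the quadratic form $\mathcal Q(y)=(e\times y)\cdot My$ has three distinct nonzero eigenvalues. If $L_n\equiv L$, there is $c>0$ such that, for every initial law,*
$$\liminf_{n\to\infty}\tfrac1n\log|x_n|\ge c\quad\text{almost surely}.\tag{6}$$
*If in addition $R_\Upsilon e\ne\pm e$, there is a neighborhood of $L$ such that (6) holds for every gain sequence that eventually stays in it.*

### 5.2 A diverging IEKF

Take the six landmarks $\pm e_1,\pm e_2,\pm e_3$, with a common noise level $\sigma>0$. Then $\mathcal I=\sigma^{-2}\operatorname{diag}(4I,6I)$. Set
$$\Lambda=\frac18(e_3)_\times,\qquad M=\frac18\begin{pmatrix}4&1&0\\1&4&2\\0&2&4\end{pmatrix},\qquad P=\frac{\sigma^2}6\begin{pmatrix}\frac34I&-\Lambda\\-\Lambda^T&M\end{pmatrix},$$
$$Q^w=(P^{-1}-\mathcal I)^{-1}-Ad_\Upsilon PAd_\Upsilon^T,\tag{7}$$
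where $(e_3)_\times y=e_3\times y$.

The eigenvalues of $M$ are $1/2$ and $(4\pm\sqrt5)/8$. Thus the diagonal blocks of $6P/\sigma^2$ and of $6(\mathcal I^{-1}-P)/\sigma^2$ exceed $I/5$, while their off-diagonal blocks have norm $1/8$. Hence $0<P<\mathcal I^{-1}$. It follows that $Q^w>0$ for all $\Upsilon$ in a neighborhood of $I_d$ that does not depend on $\sigma$.

**Corollary 3.** *Fix such an $\Upsilon$, any $\sigma>0$, and any process noise with integrable translation part. The IEKF with tuning (7) and $P_0=P$ satisfies (6) for every initial law. If $R_\Upsilon e_3\neq\pm e_3$, the same holds for every $P_0$ and every tuning close enough to (7).*

*Proof.* The matrix $P$ is the fixed point of (2). By (4), its gain has blocks $\Lambda$ and $M$. The form $8\mathcal Q(y)=y_1^2-y_2^2+2y_1y_3$ has eigenvalues $-1$ and $(1\pm\sqrt5)/2$. Theorem 3(ii) applies. The last claim follows from the convergence of the gains and the continuity of their limit in $Q^w$. ∎

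In particular one may take $W_n=\exp(w_n)$, with $Ad_\Upsilon w_n\sim\mathcal N(0,Q^w)$. The filter then uses the true covariances, and these are all proportional to $\sigma^2$. This disproves the conjecture.

The same construction with $\Lambda=I/8$ and $M=I/2$ satisfies the open condition of Theorem 3(i). It gives an open set of tunings for which the IEKF converges.

## 6. Conclusion

Confinement and almost global convergence are not needed for an invariant filter to converge in distribution. Without confinement, the answer depends on how the exponential map treats large innovations. Under our assumptions the IEKF converges on compact groups, converges with heavy tails on $SE(2)$, and can diverge on $SE(3)$.

Several cases remain open. On $SE(2)$ we have not treated $\Psi(1)=0$, the moment of order $p_*$, nontrivial left inputs, or the gains excluded by Assumption C, among them the decoupled tunings $\ell=0$. On $SE(3)$ the two conditions of Theorem 3 are not exhaustive.

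## Appendix A. Proof of Theorem 1

The following lemma is a special case of known results [1].

**Lemma 1.** *Let $\Phi_n\to\Phi$ locally in $C^1$ be maps between manifolds, with $D\Phi$ onto almost everywhere. Let $\nu_n\to\nu$ in total variation be probability measures, with $\nu$ absolutely continuous. Then $\nu_n\circ\Phi_n^{-1}\to\nu\circ\Phi^{-1}$ in total variation.*

*Proof.* We may take $\nu_n=\nu$. By approximation and a partition of unity, we may assume that $\nu$ has a continuous density with compact support in a small coordinate ball, on which $\Phi$ completed by some of the coordinates is a diffeomorphism. For large $n$ the same completion of $\Phi_n$ is also a diffeomorphism. The image densities converge pointwise by the change of variables formula, and hence in $L^1$ by Scheffé's lemma. Projecting gives the claim. ∎

**Convergence of the kernels.** We claim that $\|T_n(x,\cdot)-T(x,\cdot)\|\to0$ locally uniformly in $x$. Only (A2) needs an argument. The analytic maps
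$$\Phi_n(g,v)=g\exp\big(-L_n(g^{-1}(b+v)-b)\big)$$
converge locally in $C^1$ to the map $\Phi$ with gain $L$. The differential of $\Phi$ at $(I_d,0)$ is $(\xi,v)\mapsto\xi-L(H\xi+v)$, which is onto. By analyticity $D\Phi$ is onto almost everywhere.

Let $x_n\to x$. If $W$ has a density, apply Lemma 1 to the laws of $(\Upsilon Wx_n\Upsilon^{-1},V)$, which converge by continuity of translations in $L^1$. If $L$ is onto, condition on $W$ and apply the lemma in the variable $v$ alone. In both cases $T_n(x_n,\cdot)\to T(x,\cdot)$. Likewise $T(x_n,\cdot)\to T(x,\cdot)$, and the claim follows.

**Overlap.** We show that for each compact $C\subset S$ there are $N$ and $\varepsilon>0$ with
$$\|T^N(x,\cdot)-T^N(y,\cdot)\|\le1-\varepsilon\qquad(x,y\in C).\tag{8}$$

Under (B2), the densities of $Wx$ for $x\in C$ have a common positive lower bound on a fixed ball. So $N=1$ works.

Under (B3), the exponential map is onto and its critical set is null. It therefore sends a nondegenerate Gaussian law to a law equivalent to $\mu_G$. Thus every $T(x,\cdot)$ is equivalent to $\mu_G$. For $N=1$, the left side of (8) is less than $1$ and is continuous in $(x,y)$, and compactness gives (8).

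Under (B1), we adapt the dilation argument of [3]. Consider the chain $\xi_n=W_n\eta_n$ with gain $K$. By items 1 and 2 and right invariance, its transition law from $\xi$ dominates $\epsilon\epsilon'\mu_G$ on $\mathcal B(q_0(\xi),\alpha/2)$. Define open sets
$$U_0=q_0^{-1}\big(\mathcal B(I_d,\alpha/4)\big),\qquad U_{k+1}=\{\xi:d(q_0(\xi),U_k)<\alpha/2\}.$$
They increase, because $I_d\in U_0$. Their union contains every point $\gamma$ of item 3.

The probability of being in $U_0$ after exactly $k$ steps is locally bounded below on $U_k$. Indeed, for $\xi\in U_{k+1}$, some small ball in $U_k$ lies in $\mathcal B(q_0(\xi'),\alpha/2)$ for all $\xi'$ near $\xi$, and induction applies.

By item 3 and compactness, there is a single $k$ such that $\mathcal B(x,\alpha)$ meets $U_k$ for all $x\in C$. Hence $\mathbb P(\xi_k\in U_0\mid\eta_0=x)$ is bounded below on $C$. From $U_0$, the next step dominates $\epsilon\epsilon'\mu_G$ on $\mathcal B(I_d,\alpha/4)$. This gives (8) with $N=k+2$.

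**Conclusion.** Let $\nu,\nu'$ give mass at least $1-\kappa$ to $C$. The positive and negative parts of $\nu-\nu'$ each give mass at least $\|\nu-\nu'\|-\kappa$ to $C$. Therefore (8) yields
$$\|\nu T^N-\nu'T^N\|\le(1-\varepsilon)\|\nu-\nu'\|+\varepsilon\kappa.\tag{9}$$
Suppose that $(\mu_n)$ is tight. Convergence of the kernels gives $\|\mu_{n+N}-\mu_nT^N\|\to0$ for each $N$. By (9), the number $\Delta=\limsup_{n,n'\to\infty}\|\mu_n-\mu_{n'}\|$ satisfies $\Delta\le\kappa$ for every $\kappa>0$.

Thus $(\mu_n)$ is Cauchy. Its limit is stationary for $T$ and carried by $S$, and (9) also gives uniqueness. Conversely, a convergent sequence is tight. For the last statement, iterate (9) with $C=S$ and $\kappa=0$. ∎

## Appendix B. Proof of Theorem 2

### B.1 Preliminaries

We use two standard estimates of van der Corput type [14].

- If $|w^{(j)}|\ge c>0$ on an interval, with $j\ge1$, then the subset where $|w|\le y$ has length at most $C_j(y/c)^{1/j}$.
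- On an interval of length $\pi$, we have $|\int a(t)e^{i\lambda\sin t}dt|\le C\|a\|_{C^1}|\lambda|^{-1/2}$.

We also need to perturb the phase of such integrals.

**Lemma 2.** *Let $I=[-\pi/2,\pi/2]$, let $0<\kappa\le1$, and let $B\geq0$ be even and nonincreasing on $[0,\infty)$. Suppose that*
$$|\Phi(t,y)|\le B(y),\qquad|\Phi(t,y)-\Phi(t',y)|\le B(y)|t-t'|^\kappa .$$
*If $\|\Theta-\sin\|_{C^1(I)}\le\varepsilon$ with $\varepsilon$ small, then*
$$\Big|\int_I\Phi(t,\Theta(t))\,dt-\int_I\Phi(t,\sin t)\,dt\Big|\le C\varepsilon^{\kappa/3}\int_0^1B.$$
*In particular, $\int_IB(\Theta(t))\,dt\le C\int_0^1B$.*

*Proof.* On $I'=\{|t|\le\pi/2-\varepsilon^{1/3}\}$, put $v(t)=\arcsin\Theta(t)$. Then $v(t)=t+O(\varepsilon^{2/3})$ and $v'=\Theta'/\cos v=1+O(\varepsilon^{1/3})$. After substitution, the integrals over $I'$ and over $v(I')$ differ by at most
$$C\varepsilon^{\kappa/3}\int_IB(\sin v)\,dv\le C'\varepsilon^{\kappa/3}\int_0^1B.$$
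The omitted sets have length $O(\varepsilon^{1/3})$. On them the integrands are at most $B(1/2)\le2\int_0^1B$. ∎

By translation and a change of sign, the lemma applies on any half-period on which the sine is monotone.

**The recursion.** Move the origin to $z_0$. Write $W^{-1}:z\mapsto\omega z+\tau$, so that $\mathbb E\tau=0$. The state is $\eta^{-1}:z\mapsto\rho z+x$.

All gains below lie in a compact neighborhood of $L$ on which the three conditions on $L$ in Assumption C hold. Constants are uniform over these gains. By isotropy, the rotated measurement noise has the law of $V$ and is independent of the state and of $W$. Since $J(\theta)=e^{i\theta}F(\theta)$, one step is
$$\rho_1=e^{i\theta}\rho\omega,\qquad x_1=e^{i\theta}\big(x+\rho\tau+F(\theta)u\big),$$
$$\theta=\ell\cdot x+A(\rho)+N,\qquad u=-Mx+Z(\rho)+\zeta N.\tag{10}$$
Here $N$ is the angular component of $LV$, a centered Gaussian variable whose variance is bounded above and below. The constant $\zeta$ is the regression coefficient on $N$ of the translation component of $LV$. The functions $A,Z$ are real-affine in $\rho$. Their random coefficients are independent of $N$ and have moments of all orders.

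Step $n$ uses the gain $L_n$ and leads to the state $(\rho_n,x_n)$. Put
$$r_n=\max(1,|x_n|),\qquad\varphi_n=\arg x_n,\qquad s_n=1+|\ell_{n+1}\cdot x_n|\le Cr_n,$$
and omit the index $0$. Choose $\nu_n$ so that $\ell_n\cdot e^{i\varphi}=|\ell_n|\sin(\varphi-\nu_n)$. For a given gain, set
$$m(\varphi)=e^{-i\varphi}Me^{i\varphi},\qquad f(\varphi,\theta)=1-m(\varphi)F(\theta),\qquad g=|f|^\beta-1.$$
The function $m(\cdot)$ is $\pi$-periodic, and $m(\nu)=m$. With $\kappa=\min(\beta,1)$,
$$|g(\varphi,\theta)|\le\frac C{1+|\theta|},\qquad|g(\varphi,\theta)-g(\varphi',\theta)|\le\frac{C|\varphi-\varphi'|^\kappa}{1+|\theta|}.\tag{11}$$

**A convention.** The estimates below involve a bounded number of steps. They are trivial for bounded $r$, so we take $r=|x|$ large.

For any $\varepsilon>0$, the noises $\tau,V$ of these steps are at most $r^\varepsilon$ outside an event of probability $O(r^{-p})$ for every $p$. Since $r_1\le C(r+|\tau|+|V|)$, that event contributes $O(r^{-p})$ to each expectation considered, and we discard it. We write $X\prec Y$ if, for each $\varepsilon'>0$, we have $|X|\le C_{\varepsilon'}r^{\varepsilon'}Y$ once $\varepsilon$ is small enough. The symbol $O_\prec(Y)$ denotes such an $X$.

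### B.2 The drift estimate

**Lemma 3.** *Let $\beta>0$ and $\Psi(\beta)\ne0$. There are an integer $k$, constants $c,r_*>0$ and a neighborhood of $L$ such that, for all gains in that neighborhood and all initial states with $r\ge r_*$,*
$$\operatorname{sign}\Psi(\beta)\cdot\mathbb E\big[r_{k+1}^\beta-r_k^\beta\big]\ge c\,r^{\beta-1}.$$

*Proof.* **Step 1: one transition.** By (10),
$$x_1=e^{i\theta}\big(xf(\varphi,\theta)+\rho\tau+F(\theta)(Z+\zeta N)\big).$$
If $|\theta|$ exceeds a large constant, then $|f|\ge1/2$. Otherwise $\ell\cdot x\prec1$, so $m(\varphi)-m\prec1/r$, and $|f|$ is bounded below by Assumption C. Thus $cr\le r_1\le Cr$ outside the discarded event. In particular $\mathbb Er_1^a\asymp r^a$ for every real $a$.

Since $F(\theta)\prec1/s$, Taylor's formula gives
$$r_1^\beta-r^\beta=r^\beta g(\varphi,\theta)+\beta r^{\beta-1}\operatorname{Re}(e^{-i\varphi}\rho\tau)+O_\prec(r^{\beta-1}/s).$$
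The middle term is centered. Hence
$$\mathbb E[r_1^\beta-r^\beta]=r^\beta\,\mathbb Eg(\varphi,\theta)+O_\prec(r^{\beta-1}/s),\qquad\mathbb E|r_1^\beta-r^\beta|\prec r^\beta/s.\tag{12}$$

**Step 2: the error is rarely close to the line $\ell^\perp$.** We show that there is $\gamma\in(0,1)$ such that, for every real $a$,
$$\mathbb E[r_1^a/s_1]\prec r^a\big(r^{-1}+r^{-\gamma}/s\big).\tag{13}$$
By Step 1, $1/s_1\prec(1+r|w(\theta)|)^{-1}$, where
$$w(\theta)=\operatorname{Im}\big(e^{i(\theta+\varphi-\nu_2)}f(\varphi,\theta)\big).$$
Given $A$, the variable $\theta$ is Gaussian.

For $|\theta|$ larger than a constant $\theta_*$, we have $|w|+|w'|\ge1/2$, and $w''$ is bounded. So each unit interval there meets $\{|w|\le y\}$ in a set of length $O(y)$. This range contributes $O(r^{-1}\log r)$ to $\mathbb E(1+r|w(\theta)|)^{-1}$.

On $[-\theta_*,\theta_*]$ the functions $w$ form a family of analytic functions that is compact in $C^\infty$. None is identically zero, since each is asymptotic to a sine at infinity. By compactness there are $j_0\ge2$ and $c>0$ such that $\max_{0\le j\le j_0}|w^{(j)}|\ge c$ throughout.

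Cut $[-\theta_*,\theta_*]$ into boundedly many intervals, on each of which one of these derivatives is at least $c/2$ in modulus. The sublevel estimate shows that $\{|w|\le y\}$ has length $O(y^\gamma)$ there, with $\gamma=1/j_0$. This range thus contributes $O(r^{-\gamma})$. It can be reached only if $s\prec1$, which proves (13).

Iterating (13) gives
$$\mathbb E[r_j^a/s_j]\prec r^{a-1}\qquad\text{for each fixed }j\ge1/\gamma.\tag{14}$$

**Step 3: averaging over two transitions.** From now on $g$ refers to the gain $L_3$. Define
$$g_r(t)=g\big(t,r|\ell_3|\sin(t-\nu_3)\big),\qquad\bar g_r=\frac1{2\pi}\int_0^{2\pi}g_r(t)\,dt.$$
By (11), $\int_0^{2\pi}|g_r|\prec1/r$. Put $\delta=\gamma/2$ and $\delta'=\kappa\delta/3$. We claim that
$$\mathbb E[r_3^\beta-r_2^\beta]=r^\beta\bar g_r+O_\prec(r^{\beta-\delta'}/s).\tag{15}$$

Call state $n$ *regular* if $s_n\ge r_n^\delta$. By (12) and (13), the conditional expectation of $r_3^\beta-r_2^\beta$ given state $1$ is $O_\prec(r^{\beta-\gamma})$. So is $r^\beta\bar g_r$. If state $0$ is not regular, then $r^{\beta-\gamma}\le r^{\beta-\delta}/s$, and (15) follows.

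Assume that state $0$ is regular. By (13), state $1$ is irregular with probability at most $\mathbb E[r_1^\delta/s_1]\prec r^\delta/s$. On that event, any quantity that is $O_\prec(r^{\beta-\gamma})$ contributes $O_\prec(r^{\beta-\delta}/s)$ to an expectation. We may therefore remove or restore this event for such quantities.

Let $n\in\{1,2\}$, and suppose that the states before $n$ are regular. Fix all noises of steps $n$ and $n+1$ except $N_n$. Use the variable $t=\varphi_{n-1}+\theta_n$. Its density is $\mathsf n_n(t-\psi_n)$, where $\mathsf n_n$ is the density of $N_n$ and
$$\psi_n=\varphi_{n-1}+\ell_n\cdot x_{n-1}+A_n(\rho_{n-1}).$$
For $|t-\psi_n|=O(r^\varepsilon)$, regularity gives $|\theta_n|\ge cr^\delta$. So $F(\theta_n)$ and $F'(\theta_n)$ are $O(r^{-\delta})$. By (10),
$$x_n=re^{it}\big(1+O(r^{-\delta})\big),$$
with the remainder bounded in $C^1$ as a function of $t$. Also $\rho_n$ is a constant multiple of $e^{it}$.

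Cover this range of $t$ by $O(r^\varepsilon)$ half-periods on which $\sin(t-\nu_{n+1})$ is monotone. On each of them, both $\theta_{n+1}$ and a suitable representative of $\psi_{n+1}$ modulo $2\pi$ have the form
$$r|\ell_{n+1}|\,\Theta(t),\qquad\|\Theta-\sin(\cdot-\nu_{n+1})\|_{C^1}=O(r^{-\delta}).\tag{16}$$

Take first $n=2$. By (12) and (13), we may replace $r_3^\beta-r_2^\beta$ by $r_2^\beta g(\varphi_2,\theta_3)$, at a cost $O_\prec(r^{\beta-1-\gamma})$ in conditional expectation. Apply Lemma 2 with
$$\Phi(t,y)=\mathsf n_2(t-\psi_2)\,g(t,r|\ell_3|y),\qquad B(y)=\frac{C}{1+r|y|}.$$
Its last assertion, together with (11), lets us replace $r_2$ by $r$ and $\varphi_2$ by $t$. Its first assertion lets us replace $\Theta$ by the sine. The average of $r_2^\beta g(\varphi_2,\theta_3)$ over $N_2$ is therefore
$$r^\beta\Gamma(\psi_2)+O_\prec(r^{\beta-1-\delta'}),\qquad\Gamma(\psi)=\int_{\mathbb R}\mathsf n_2(t-\psi)g_r(t)\,dt.$$
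The function $\Gamma$ is $2\pi$-periodic with mean $\bar g_r$. Because of the Gaussian convolution, its Fourier coefficients satisfy $\sum_j|\Gamma_j|\prec1/r$.

Take now $n=1$. Apply (16) to $\psi_2$, and use Lemma 2 with
$$\Phi(t,y)=\mathsf n_1(t-\psi_1)e^{ijr|\ell_2|y},$$
a constant $B$, and Hölder exponent $1$. The oscillatory estimate of B.1 then gives, uniformly in $j\ne0$,
$$\mathbb Ee^{ij\psi_2}\prec r^{-\delta/3}+r^{-1/2}.$$
Thus $\mathbb E\Gamma(\psi_2)=\bar g_r+O_\prec(r^{-1-\delta/3})$. Since $1/r\le C/s$, this proves (15).

**Step 4: the main term.** Put $\lambda=r|\ell_3|$. As $m(\cdot)$ is $\pi$-periodic,
$$2\pi\lambda\bar g_r=\lambda\int_{-\pi/2}^{\pi/2}\big[g(\nu_3+t,\lambda\sin t)+g(\nu_3+t,-\lambda\sin t)\big]\,dt.$$
Write $g=-\beta\operatorname{Re}(m(\varphi)F(\theta))+\tilde g$. The function $\tilde g$ is continuous and $O((1+\theta^2)^{-1})$.

Let $r\to\infty$ and $L_3\to L$. After rescaling $t$ by $\lambda$, dominated convergence shows that the contribution of $\tilde g$ tends to twice the integral in (5). The remaining contribution is
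$$-2\beta\int_{-\pi/2}^{\pi/2}\operatorname{Re}m(\nu_3+t)\,\frac{\sin(\lambda\sin t)}{\sin t}\,dt .$$
By Dirichlet's integral theorem, applied in the variable $\sin t$, it tends to $-2\beta\pi\operatorname{Re}m$. The limit is joint in $r$ and $L_3$, because $\operatorname{Re}m(\nu_3+t)$ is a combination of $1,\cos2t,\sin2t$ with coefficients continuous in $L_3$. Consequently
$$r\bar g_r\to\frac{\Psi(\beta)}{\pi|\ell|}.$$

Finally, fix $j\ge1/\gamma$, put $k=j+2$, and apply (15) from state $j$. By (14), the expected remainder is $o(r^{\beta-1})$. By Step 1, for large $r$ and gains near $L$, the expected main term has the sign of $\Psi(\beta)$ and order $r^{\beta-1}$. ∎

### B.3 Consequences of the drift estimate

**The function $\Psi$.** By (5), $\Psi$ extends to a continuous convex function on $[0,\infty)$ with $\Psi(0)=0$.

If $m\ne0$, then $\theta\operatorname{Re}(mF(\theta))$ is a nonzero periodic function. Since $|1-mF|^2=1-2\operatorname{Re}(mF)+O(\theta^{-2})$, we have $|1-mF|>1$ on some interval. Now $\Psi(\beta)$ is a linear function of $\beta$ plus the integral of the nonnegative function
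$$|1-mF|^\beta-1-\beta\log|1-mF|.$$
That integral grows exponentially with $\beta$, so $\Psi(\beta)\to\infty$. If $\Psi(1)<0$, there is thus a unique $p_*>0$ such that $\Psi$ is negative on $(0,1+p_*)$ and positive beyond.

With $k$ as in Lemma 3, let $U_n$ be the conditional expectation of $r_{n+k}^\beta$, viewed as a function of state $n$. For large $n$ we have $U_n\ge1$ and $U_n\asymp r^\beta$, and Lemma 3 controls $T_{n+1}U_{n+1}-U_n$. For fixed gains we write $U$ for $U_n$. Let $C_*=\{r\le r_*\}$.

**Convergence.** Let $1<\beta<1+p_*$. For $n\ge n_0$,
$$T_{n+1}U_{n+1}\le U_n-cU_n^{1-1/\beta}+b\,\mathbf 1_{C_*}.\tag{17}$$
For $a\ge0$ the function $u\mapsto(u^{1/\beta}+a)^\beta$ is concave and increasing. Also $(u-cu^{1-1/\beta})^{1/\beta}\le u^{1/\beta}-c/\beta$. Hence the process $(U_{n+j}^{1/\beta}+cj/\beta)^\beta$, $j\geq0$, stopped on entering $C_*$, is a supermartingale.

It follows that $C_*$ is reached almost surely. Moreover, from any point of $C_*$ at any time $n\ge n_0$, the probability of avoiding $C_*$ during the next $j$ steps is at most $Cj^{-\beta}$.

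We decompose according to the last visit to $C_*$, as in [12]. For $n\ge n_0+j_1$, the probability of no visit during $[n-j_1,n]$ is at most
$$\mathbb P\big(\text{no visit during }[n_0,n]\big)+C\sum_{j\ge j_1}j^{-\beta}.$$
This is small for large $j_1$ and $n$, since $\beta>1$. On the complementary event, the expectation of $r_n$ is bounded by a constant depending on $j_1$ but not on $n$. So $(\mu_n)$ is tight, and Theorem 1 applies with (A2) and (B3).

**Finite moments and the upper bound on the rate.** By Appendix A, the measures $T(x,\cdot)$ are equivalent to $\mu_G$ and continuous in $x$ in total variation. So $T$ is irreducible and aperiodic, and compact sets are petite [11, Chapter 6].

For such a kernel, the inequality $TU\le U-cU^{1-1/\beta}+b\mathbf 1_{C_*}$, with $U\geq1$, has two known consequences. First, $\int U^{1-1/\beta}d\pi<\infty$ [11, Theorem 14.3.7]. Second, $n^{\beta-1}\|T^n(x,\cdot)-\pi\|\to0$ for all $x$ [9, Theorem 3.6]. Letting $\beta$ increase to $1+p_*$ gives the finite moments and the upper bound on the rate.

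**Infinite moments and nonexistence.** Let $p\ge0$ with $\Psi(1+p)>0$. Suppose that $T$ has a stationary law $\pi$ with $\int r^p\,d\pi<\infty$. Choose $0<\beta<1+p$ with $\Psi(\beta)>0$. By (12), stationarity and (14), for small $\varepsilon$,
$$\mathbb E_\pi|r_1^\beta-r_0^\beta|\le C\int\frac{r^{\beta+\varepsilon}}s\,d\pi\le C'\int r^{\beta-1+2\varepsilon}\,d\pi<\infty.$$
Telescoping shows that $U-r^\beta$ is $\pi$-integrable. So $U$ has integrable increments along the stationary chain.

The same is true of $\tilde U=\max(U,\sup_{C_*}U)$. An integrable difference of two identically distributed variables has mean zero, as one sees by truncating both. Hence $\int(T\tilde U-\tilde U)\,d\pi=0$.

But Lemma 3 gives $T\tilde U\ge\tilde U$ everywhere, with strict inequality for large $r$. Since $\pi$ is equivalent to $\mu_G$, this is a contradiction.

Taking $p>p_*$ proves the claim on infinite moments. Taking $p=0$ shows that there is no stationary law when $\Psi(1)>0$. By Theorem 1, $(\mu_n)$ is then never tight, which proves (ii).

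**The lower bound on the rate.** We compare tails, following an idea of Hairer [7]. Let $0<p<p_*<p'<p+1$. Inequality (17) with $\beta=1+p$ gives $\mathbb Er_n^{1+p}\le C(1+n)$.

Moments of $\pi$ of order between $p_*$ and $p'$ are infinite. So there are arbitrarily large $R$ with $\pi(r>R)\ge R^{-p'}$. For these $R$, take $n=\lfloor cR^{1+p-p'}\rfloor$ with $c$ small. Then
$$\|\mu_n-\pi\|\ge R^{-p'}-C(1+n)R^{-1-p}\ge\tfrac12R^{-p'}.$$
The upper limit in (i) is thus at least $-p'/(1+p-p')$. Let $p$ and $p'$ tend to $p_*$. ∎

## Appendix C. Proof of Theorem 3

We work with the predicted errors, which form a Markov chain. Put $y_n=x_n'$, $r_n=1+|y_n|$ and $\hat y_n=y_n/|y_n|$. When considering a few steps from a given state, we number that state $0$ and omit its index.

Let $\tau$ be the translation part of $W^{-1}$, and put $Y=1+|\tau|+|V|$. By (1) and (3),
$$y_1=R_\Upsilon\big(R_\theta y-J(\theta)My\big)+O(Y).\tag{18}$$
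Here $\theta$ is a nondegenerate Gaussian vector with mean $\Lambda y+O(1)$. The operator norm of $J(\theta)$ is at most $1$, and $J(\theta)=\theta\theta^T/|\theta|^2+O(1/|\theta|)$.

### C.1 Limits at infinity

Consider a sequence of states with $|y^{(j)}|\to\infty$ and a sequence of gains $L^{(j)}\to L$. Along a subsequence, $y^{(j)}/|y^{(j)}|$ tends to a unit vector $\hat y$, and $y_1^{(j)}/|y^{(j)}|$ converges in law to $R_\Upsilon z$. There are two cases.

**(a)** $|\Lambda^{(j)}y^{(j)}|\to\infty$, and the direction of this vector tends to a unit vector $a$. Then
$$z=R_{ta}\hat y-(a\cdot M\hat y)a,$$
where $t$ has a density on $\mathbb R/2\pi\mathbb Z$. Indeed, if $\bar\theta$ is the mean of $\theta$, then $|\theta|=|\bar\theta|+a\cdot(\theta-\bar\theta)+o(1)$ in probability. We may assume that $|\bar\theta|$ converges modulo $2\pi$, so $t$ is a wrapped Gaussian variable.

**(b)** $\Lambda^{(j)}y^{(j)}$ is bounded. Then $\Lambda\hat y=0$ and $z=R_\theta\hat y-J(\theta)M\hat y$, with $\theta$ nondegenerate Gaussian.

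If $\Lambda\hat y\ne0$, case (a) holds with $a=\Lambda\hat y/|\Lambda\hat y|$. In case (a),
$$|z|^2=1-(a\cdot\hat y)^2+\big(a\cdot(\hat y-M\hat y)\big)^2.\tag{19}$$

### C.2 Proof of (i)

The hypothesis makes $\Lambda$ invertible. By compactness of the sphere, it also bounds (19) by a constant less than $1$. The ratios $r_1/r$ are uniformly integrable by (18).

Hence there are $\kappa<1$ and $C$ such that $\mathbb Er_1\le\kappa r+C$, for all states and all gains near $L$. Conditionally on the state at a sufficiently late time, $\mathbb Er_n$ is therefore bounded, and so is $\mathbb E|x_n|$. Thus $(\mu_n)$ is tight, and Theorem 1 applies with (A2) and (B3). ∎

### C.3 Proof of (ii)

If $R_\Upsilon e=\pm e$, all gains below equal $L$. Otherwise they range over a small neighborhood of $L$. Since $M$ has norm less than $1$, (18) gives
$$|\log(r_1/r)|\le\log(CY).\tag{20}$$
We first establish two properties of the limits in C.1.

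*Property 1: almost surely, $R_\Upsilon z\notin\mathbb Re$.*

In case (a) with $a\ne\pm\hat y$, the point $z$ has a density on a nondegenerate circle. Such a circle meets a line in at most two points.

Suppose that $a=\pm\hat y$. As $\Lambda\hat y\perp\hat y$, this forces $\Lambda\hat y=0$, that is, $\hat y=\pm e$. For the fixed gain $L$ this is impossible, because then $a\perp e$. For variable gains, $z=(1-e\cdot Me)\hat y$ is a nonzero multiple of $e$, and $R_\Upsilon e\ne\pm e$.

In case (b), $\hat y=\pm e$ and the map $\theta\mapsto e\times R_\Upsilon z$ is analytic. It is not identically zero, since $z$ accumulates on a whole nondegenerate circle as $\theta\to\infty$ along a direction orthogonal to $e$. Its zero set is therefore null.

*Property 2: if $\hat y\ne\pm e$, then $|z|^2\ge1+\mathcal Q(\hat y)^2$, and $\mathcal Q(R_\Upsilon z)\ne0$ almost surely.*

Here $a=\pm\, e\times\hat y/|e\times\hat y|$ is orthogonal to $\hat y$, so the inequality follows from (19).

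In the orthonormal basis $(\hat y,a\times\hat y,a)$ we have $z=(\cos t,\sin t,z_3)$, with $z_3$ constant. Let $(c_{ij})$ be the symmetric matrix of $\mathcal Q\circ R_\Upsilon$ in this basis. If the trigonometric polynomial $\mathcal Q(R_\Upsilon z)$ vanished identically, we would have
$$c_{11}=c_{22}=-z_3^2c_{33},\qquad c_{12}=z_3c_{13}=z_3c_{23}=0.$$
For $z_3\ne0$ this gives a repeated eigenvalue, and for $z_3=0$ it gives a zero eigenvalue. Both are excluded. So the polynomial has finitely many zeros, which proves Property 2.

**Uniform growth.** Arguing by contradiction along subsequences, and using (20) for uniform integrability, we turn these properties into three uniform statements. Each holds for all sufficiently large $r$ and all admissible gains sufficiently near $L$.

1. For each $\kappa>0$ there is $\varepsilon>0$ such that $\mathbb P(|e\times\hat y_1|<\varepsilon)\le\kappa$.
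2. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that $|e\times\hat y|\ge\varepsilon$ implies $\mathbb P(|\mathcal Q(\hat y_1)|\ge\varepsilon')\ge1/2$.
3. For each $\varepsilon,\kappa>0$, the condition $|e\times\hat y|\ge\varepsilon$ implies $\mathbb E\log(r_1/r)\ge\frac12\log(1+\mathcal Q(\hat y)^2)-\kappa$.

By (20), $r_1$ and $r_2$ tend to infinity in probability with $r$, uniformly. Statements 1 and 2 thus give $\varepsilon'>0$ with $\mathbb P(|\mathcal Q(\hat y_2)|\ge\varepsilon')\ge1/5$.

Now apply statement 1 to the second transition, with a small $\kappa$, and statement 3 to the third. On the exceptional event, (20) bounds the conditional expectation below by a constant. We obtain
$$\mathbb E\log(r_3/r_2)\ge\tfrac1{10}\log(1+\varepsilon'^2)-C\kappa.$$
So there are $c,r_*>0$ and a neighborhood of $L$ such that
$$\mathbb E\log(r_3/r_2)\ge2c\qquad\text{whenever }r\ge r_*.$$

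**Almost sure escape.** Consider times after which the gains stay in this neighborhood, and put $U_n=\mathbb E[\log r_{n+2}\mid\eta_n']$. By (20), $U_n-\log r_n$ is bounded, and $\exp|U_{n+1}-U_n|$ has bounded conditional expectation. When $r_n\ge r_*$, the conditional mean of $U_{n+1}-U_n$ is at least $2c$. For small $p>0$, Taylor's formula then gives
$$\mathbb E\big[e^{-p(U_{n+1}-U_n)}\mid\eta_n'\big]\le1-2pc+Cp^2\le e^{-pc}.$$
Thus $\exp(p(cj-U_{n+j}))$, $j\ge0$, stopped on entering $\{r<r_*\}$, is a nonnegative supermartingale.

From a state with $r\ge r^*$, the probability of entering $\{r<r_*\}$ is therefore at most $C(r_*/r^*)^p$. Fix $r^*$ so that this is at most $1/2$. If no entrance occurs, the supermartingale is almost surely bounded, and so $\liminf n^{-1}\log r_n\ge c$.

From any state with $r<r^*$, the chain reaches $\{r\ge r^*\}$ in one step with probability bounded below. Indeed, $(\theta,u)$ in (3) is then uniformly nondegenerate Gaussian with bounded mean, and $J(\theta)$ is uniformly invertible for $|\theta|\le1$. By the strong Markov property, some excursion from $\{r\geq r^*\}$ almost surely never returns to $\{r<r_*\}$.

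Finally, $|x_n|\ge|y_{n+1}|-C(1+|\tau_n|)$, and $|\tau_n|=o(n)$ almost surely. This proves (6). ∎

## References

[1] D. E. Alexandrova, V. I. Bogachev and A. Yu. Pilipenko. On the convergence of induced measures in variation. *Sbornik: Mathematics* 190, 1999.

[2] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[3] A. Barrau and S. Bonnabel. Intrinsic filtering on Lie groups with applications to attitude estimation. *IEEE Trans. Automat. Control* 60(2):436–449, 2015. arXiv:1310.2539.

[4] A. Barrau and S. Bonnabel. The invariant extended Kalman filter as a stable observer. *IEEE Trans. Automat. Control* 62(4):1797–1812, 2017.

[5] A. Barrau and S. Bonnabel. Stochastic observers on Lie groups: a tutorial. hal-01826025, 2018.

[6] S. Bonnabel, P. Martin and P. Rouchon. Non-linear symmetry-preserving observers on Lie groups. *IEEE Trans. Automat. Control* 54(7):1709–1713, 2009.

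[7] M. Hairer. How hot can a heat bath get? *Comm. Math. Phys.* 292, 2009.

[8] H. A. Hashim, L. J. Brown and K. McIsaac. Nonlinear stochastic position and attitude filter on the special Euclidean group 3. arXiv:1812.00993.

[9] S. F. Jarner and G. O. Roberts. Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.* 12(1):224–247, 2002.

[10] R. Mahony, T. Hamel and J.-M. Pflimlin. Nonlinear complementary filters on the special orthogonal group. *IEEE Trans. Automat. Control* 53(5), 2008.

[11] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

[12] R. Pemantle and J. S. Rosenthal. Moment conditions for a sequence with negative drift to be uniformly bounded in $L^r$. *Stochastic Process. Appl.* 82, 1999.

[13] K. Reif, S. Günther, E. Yaz and R. Unbehauen. Stochastic stability of the discrete-time extended Kalman filter. *IEEE Trans. Automat. Control* 44(4), 1999.

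[14] A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999. See also E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993, Chapter VIII.

[15] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.
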